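# Removing Subsystems in Switching Time Optimization: The Worst-Case Loss for Smooth Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A subsystem can be removed from a switched system by merging two adjacent switching times. We ask how much is lost when all but $K$ subsystems are removed, if the survivors may be re-timed but must keep their order. For twice continuously differentiable dynamics and terminal cost in $\mathbb R^n$, without state constraints, we prove that the optimal cost rises by at most $C\min\{1/K,\,n/K^2\}$. The constant depends only on the time horizon and on bounds for the dynamics and the first two derivatives of the data. It does not depend on $n$ or on the number of subsystems. This order is the best possible for every $n$ and $K$. We also prove that the final state of any schedule can be reproduced by $K$ of its subsystems to within $C/\sqrt K$, and to within $Cn/(K-n)^2$ if $K>n$. These two bounds determine the worst-case order whenever $K/n$ is bounded away from one. The reduced schedules are minimizers of a time-scaled problem with a small concave penalty.

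**Key words:** *switched system, switching times, time-scaling transformation, sparsity, Carathéodory's theorem*

**Mathematics Subject Classification:** *49M37, 49M25, 90C26, 93C30*

## 1 Introduction

In switching time optimization (STO), a system runs through a prescribed sequence of $p$ subsystems, and the time spent in each is chosen to minimize a cost. The time-scaling transformation [9] makes these durations the decision variables. Loxton, Lin and Teo [10] compared it with direct optimization of the switching times. They concluded that its main benefit appears when durations vanish, that is, when subsystems are removed from the sequence.

This raises a quantitative question. *How many subsystems can be removed, and at what price?* Suppose that we may keep only $K$ of them. Their durations may be changed, but they cannot be reordered or reused, and no new subsystem may be inserted. The $p$ subsystems may all be different, and $p$ may be arbitrarily large.

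For constant vector fields in $\mathbb R^n$ the answer is classical. Carathéodory's theorem reproduces the final state exactly with $n+1$ subsystems, and Maurey's lemma [11] gives an error of order $K^{-1/2}$ in any dimension. Neither result applies to flows that do not commute.

The related control literature addresses different problems. De Marchi and Gerdts [5] compute sparse duration vectors by a proximal method. Rounding a relaxed control on a grid gives a first-order error for a fixed set of modes, each available at all times [12]. Veliov [14] obtains estimates of higher than first order for piecewise constant controls in control-affine systems, under additional conditions. Krastanov and Veliov [8] construct second-order approximations for two non-commuting fields. Colombo, Ibeas and Balaguer [4] find the exact second-order asymptotics of free sampling grids for bilinear systems near a smooth coercive minimizer. Ennes [6] improves the order of product formulas by re-timing a repeated sequence of pulses. We know of no published bound on the loss caused by removing subsystems from an arbitrary prescribed sequence.

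The purpose of this paper is to determine that loss for twice continuously differentiable data with given bounds and no state constraints. The worst-case increase in the optimal cost has order

$$\min\{1/K,\ n/K^2\}.$$

No optimality or nondegeneracy condition is needed to approximate the final state. For fixed $\epsilon\in(0,1)$, the worst-case error has order $K^{-1/2}$ when $K\le(1-\epsilon)n$, and order $n/K^2$ when $K\ge(1+\epsilon)n$. Thus Carathéodory's threshold survives in nonlinear systems: as $K$ crosses this window, the error drops from order $n^{-1/2}$ to order $n^{-1}$.

The proofs rest on one property of the time-scaled problem. Among any $m\ge 3(n+1)$ durations, there is a direction that leaves the final state unchanged to first order, and along which the curvature of the cost is at most a constant times $n/m$. A very weak concave penalty therefore forces most durations to vanish.

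## 2 The Subsystem Removal Problem

Consider the switched system

$$\dot x(t)=f^i(t,x(t)),\quad t\in(\tau_{i-1},\tau_i),\quad i=1,\dots,p,\qquad x(0)=x^0, \tag{2.1}$$

where the state $x(t)\in\mathbb R^n$ is continuous in $t$ and $0=\tau_0\le\dots\le\tau_p=T$. The durations $\theta_i=\tau_i-\tau_{i-1}$ range over

$$\mathcal S=\{\theta\in\mathbb R^p:\ \theta_i\ge0,\ \theta_1+\dots+\theta_p=T\}.$$

We call $\theta\in\mathcal S$ a *schedule* and write $x(\cdot|\theta)$ for its trajectory. Subsystem $i$ is *active* if $\theta_i>0$. A *$K$-pruning* of $\theta$ is a schedule with at most $K$ active subsystems, all of which are active in $\theta$. Here $K$ is a positive integer.

The cost is $J(\theta)=\Phi(x(T|\theta))$. Let $V$ be its minimum over $\mathcal S$, and let $V_K$ be its minimum over the schedules with at most $K$ active subsystems. Our problem is as follows: *Bound $V_K-V$, and the error of the best $K$-pruning of a given schedule, independently of $p$.*

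Put $d=n+1$, $z=(t,x)\in\mathbb R^d$ and $F^i(z)=(1,f^i(t,x))$. The time-scaling transformation turns (2.1) into

$$\frac{dz}{ds}=\theta_iF^i(z),\quad s\in(i-1,i),\quad i=1,\dots,p,\qquad z(0)=(0,x^0). \tag{2.2}$$

Let $z_k(\theta)$ denote the solution at $s=k$. For $\theta\in\mathcal S$, we have $z_k(\theta)=(\tau_k,x(\tau_k|\theta))$.

We use $\|\cdot\|$ for the Euclidean norm and for the induced norms of linear and bilinear maps. The following conditions are imposed throughout.

**Assumption 2.1.** Each $f^i:\mathbb R\times\mathbb R^n\to\mathbb R^n$ is twice continuously differentiable and grows at most linearly.

**Assumption 2.2.** For every $i$, the norms $\|F^i\|$, $\|DF^i\|$ and $\|D^2F^i\|$ are at most $L$ at all points $(t,x(t|\theta))$ with $t\in[0,T]$ and $\theta\in\mathcal S$.

**Assumption 2.3.** The function $\Phi$ is twice continuously differentiable, and $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are at most $L$ at all points $x(T|\theta)$ with $\theta\in\mathcal S$.

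By Assumption 2.1, each $z_k$ is twice continuously differentiable on $\mathbb R^p$. A finite bound $L$ always exists by compactness. Assumption 2.3 is used only in statements about $J$. We write $C$ for constants that depend only on $L$ and $T$, and we set

$$C_0=2L^2e^{4LT}.$$

## 3 Curvature of the Time-Scaled Problem

We will need costs that involve intermediate states. A *multi-point cost of size $\gamma>0$* is a function

$$G(\theta)=\sum_{k=1}^p g_k(z_k(\theta)),$$

where the $g_k:\mathbb R^d\to\mathbb R$ are twice continuously differentiable and

$$\sum_{k=1}^p\Big(\|\nabla g_k(z_k(\theta))\|+\|\nabla^2g_k(z_k(\theta))\|\Big)\le\gamma,\quad\theta\in\mathcal S.$$

### 3.1 Structure of the Hessian

Factorizations of the following kind are standard; compare [13]. We give a proof in order to track the constants.

**Lemma 3.1.** *Let $\theta\in\mathcal S$, and let $G$ be a multi-point cost of size $\gamma$. There are vectors $a_j,b_j\in\mathbb R^d$ and a matrix $Z_p$ such that*

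$$\frac{\partial z_p(\theta)}{\partial\theta_j}=Z_pa_j,\qquad \frac{\partial^2G(\theta)}{\partial\theta_j\partial\theta_k}=a_j^\top b_k,\qquad 1\le j\le k\le p,$$

*where $\|a_j\|\le Le^{LT}$ and $\|b_j\|\le2\gamma Le^{3LT}$.*

*Proof.* Let $R_{jk}$ be the flow map of (2.2) from $s=j$ to $s=k$. The variational equations and Assumption 2.2 give

$$\|DR_{jk}(z_j)^{\pm1}\|\le e^{LT},\qquad \|D^2R_{jk}(z_j)\|\le\int_0^Te^{L(T-t)}Le^{2Lt}\,dt\le e^{2LT}. \tag{3.1}$$

Put $Z_k=DR_{0k}(z_0)$ and $a_j=Z_j^{-1}F^j(z_j)$. Then $\|a_j\|\le Le^{LT}$, and

$$\frac{\partial z_k}{\partial\theta_j}=DR_{jk}(z_j)F^j(z_j)=Z_ka_j,\quad j\le k. \tag{3.2}$$

Define

$$W_k=\sum_{l=k}^pg_l\circ R_{kl},\qquad \psi_k=(\nabla W_k)^\top F^k.$$

These functions of $z$ do not depend on $\theta_1,\dots,\theta_k$, and $\partial G/\partial\theta_k=\psi_k(z_k)$. By (3.2), the formula for the Hessian holds with $b_k=Z_k^\top\nabla\psi_k(z_k)$.

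Finally, (3.1) gives $\|\nabla W_k(z_k)\|\le\gamma e^{LT}$ and $\|\nabla^2W_k(z_k)\|\le\gamma e^{2LT}$. Hence $\|\nabla\psi_k(z_k)\|\le2\gamma Le^{2LT}$, which proves the bound on $b_k$. □

### 3.2 Directions of Small Curvature

On the subspace $\sum_jc_ja_j=0$, the Hessian in Lemma 3.1 depends only on the symplectic products $a_j^\top b_k-a_k^\top b_j$. This observation underlies the index theory of Agrachev and Gamkrelidze [2]; see also [1]. That theory counts negative eigenvalues, whereas we need an upper bound for the least eigenvalue.

For a Hermitian $m\times m$ matrix $\Gamma$, define another Hermitian matrix by

$$M(\Gamma)_{jk}=\mathrm i\,\operatorname{sgn}(j-k)\,\Gamma_{jk},$$

where $\mathrm i^2=-1$ and $\operatorname{sgn}0=0$. Let $N(\Gamma,\sigma)$ be the number of eigenvalues of $M(\Gamma)$ greater than $\sigma>0$. In Appendix A, we show that if $\Gamma$ is positive semidefinite, has rank at most $r$, and has diagonal entries at most $2$, then

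$$N(\Gamma,\sigma)\le\frac m\pi\arctan\frac2\sigma+\frac r2. \tag{3.3}$$

Inequality (3.3) is a finite-dimensional relative of classical results on the Hermitian components of Volterra operators [7]. Step 3 below is the usual splitting argument for a weak-type estimate.

**Lemma 3.2.** *Let $m>d$ and $\alpha,\beta>0$. Suppose that $a_j,b_j\in\mathbb R^d$ satisfy $\|a_j\|\le\alpha$ and $\|b_j\|\le\beta$ for $j=1,\dots,m$. Let $H$ be the symmetric matrix with $H_{jk}=a_j^\top b_k$ for $j\le k$. Then there is a nonzero $c\in\mathbb R^m$ such that*

$$\sum_{j=1}^mc_ja_j=0,\qquad c^\top Hc\le\frac{24\alpha\beta d}{m-d}\|c\|^2.$$

*Proof.* The proof has three steps.

**Step 1: Reduction to a complex subspace**

By scaling, we may take $\alpha=\beta=1$. Put $\zeta_j=a_j+\mathrm ib_j\in\mathbb C^d$ and $\Gamma_{jk}=\zeta_j^*\zeta_k$. Then $\Gamma$ is positive semidefinite, has rank at most $d$, and has diagonal entries at most $2$.

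Write $M=M(\Gamma)$. For $j<k$, the real part of $M_{jk}$ is $a_j^\top b_k-a_k^\top b_j$. Hence, for real $c$,

$$c^\top Hc=\tfrac12c^\top Mc+\Big(\sum_jc_ja_j\Big)^{\!\top}\Big(\sum_jc_jb_j\Big). \tag{3.4}$$

It suffices to find a subspace $\mathcal U\subset\mathbb C^m$ such that

$$\operatorname{codim}\mathcal U<\frac{m-d}2,\qquad u^*Mu\le\frac{48d}{m-d}\|u\|^2,\quad u\in\mathcal U. \tag{3.5}$$

Indeed, the intersection of $\mathcal U$ with its complex conjugate then has dimension greater than $d$. This intersection is invariant under conjugation, so its real vectors form a real subspace of the same dimension. That subspace contains a nonzero $c$ with $\sum_jc_ja_j=0$, and the result follows from (3.4).

**Step 2: Case $m\ge3d$**

Let $\sigma=12d/m$. By convexity of the tangent on $[0,\pi/3]$,

$$\tan(\pi d/m)\le3\sqrt3\,d/m<\sigma/2.$$

Thus $\arctan(2/\sigma)<\pi/2-\pi d/m$, and (3.3) gives $N(\Gamma,\sigma)<(m-d)/2$. The eigenvectors of $M$ with eigenvalues at most $\sigma$ therefore span a subspace satisfying (3.5).

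**Step 3: Case $d<m<3d$**

Let $\sigma=8m/(m-d)$. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the part of the spectral decomposition with eigenvalues greater than $\sigma$. Both parts are positive semidefinite, so their diagonal entries are at most $2$.

Since $\operatorname{tr}\Gamma\le2m$, the rank of $\Gamma_1$ is at most $2m/\sigma$. By (3.3),

$$N(\Gamma_1,\sigma)\le\frac{2m}{\pi\sigma}+\frac m\sigma.$$

Comparing entries gives $\operatorname{tr}\big(M(\Gamma_2)^2\big)\le\operatorname{tr}(\Gamma_2^2)\le2m\sigma$, so $N(\Gamma_2,\sigma)\le2m/\sigma$. The two counts add up to less than $4m/\sigma=(m-d)/2$.

Let $\mathcal U$ be the orthogonal complement of all the eigenvectors just counted. Since $M=M(\Gamma_1)+M(\Gamma_2)$, we have $u^*Mu\le2\sigma\|u\|^2$ on $\mathcal U$. As $2\sigma<48d/(m-d)$, this proves (3.5). □

Combining the two lemmas gives the property described in the introduction.

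**Theorem 3.3.** *Let $\theta\in\mathcal S$, let $G$ be a multi-point cost of size $\gamma$, and let $I\subset\{1,\dots,p\}$ have $m>d$ elements. There is a nonzero $c\in\mathbb R^p$, supported on $I$, such that*

$$\sum_{j=1}^pc_j=0,\qquad Dz_p(\theta)c=0,\qquad c^\top\nabla^2G(\theta)c\le\frac{24C_0\gamma d}{m-d}\|c\|^2.$$

*Proof.* Apply Lemma 3.2 to the vectors $a_j,b_j$, $j\in I$, of Lemma 3.1, for which $\alpha\beta=C_0\gamma$. This gives the last two assertions. The first follows from the second, because the first component of $z_p(\theta)$ is $\sum_j\theta_j$ for all $\theta\in\mathbb R^p$. □

## 4 Removing Subsystems: The Penalty Approach

### 4.1 Local Minimizers of the Penalized Problem

Consider an objective

$$E(\theta)=\Psi(z_p(\theta))+G(\theta),$$

where $G$ is a multi-point cost of size $\gamma$, and $\Psi$ is twice continuously differentiable with $\|\nabla\Psi(z_p(\theta))\|\le\gamma$ on $\mathcal S$. No bound is imposed on $\nabla^2\Psi$. This will allow $\Psi$ to approximate a distance function.

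Given an integer $q\ge1$ and a weight $\kappa>0$, put $\delta=T/q$ and define

$$P(\theta)=E(\theta)+\kappa\sum_{j=1}^p\rho(\theta_j),\qquad \rho(v)=\begin{cases}2\delta v-v^2,&0\le v\le\delta,\\ \delta^2,&v>\delta.\end{cases}$$

The continuously differentiable function $\rho$ is Zhang's minimax concave penalty [15]. Second-order conditions have been used before to bound the support of local minimizers of concavely penalized least squares problems [3]. Theorem 3.3 allows us to do this for switched systems with a very small penalty.

For a given $K$, we use one of two parameter choices:

- **(A)** If $K>n$, take $\ell=\lceil(K-n)/2\rceil$, $q=K-n+1-\ell$ and $\kappa=25C_0\gamma d/\ell$.
- **(B)** If $\Psi=0$, take $q=K$ and $\kappa=2C_0\gamma$.

**Theorem 4.1.** *With either choice, every local minimizer $\hat\theta$ of $P$ on $\mathcal S$ has at most $K$ active subsystems. Moreover, if $\theta\in\mathcal S$ and $P(\hat\theta)\le P(\theta)$, then*

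$$E(\hat\theta)-E(\theta)\le\begin{cases}200\,C_0\gamma T^2\,(n+1)/(K-n)^2&\text{with choice (A)},\\ 4\,C_0\gamma T^2/K&\text{with choice (B)}.\end{cases} \tag{4.1}$$

*Proof.* Call subsystem $j$ *short* if $0<\hat\theta_j<\delta$, and *long* if $\hat\theta_j\ge\delta$. The durations add up to $q\delta$. Hence there are at most $q$ long subsystems, and at most $q-1$ if some subsystem is short.

**Step 1: Choice (A)**

Suppose that there is a set $I$ of $d+\ell$ short subsystems. Put $\mu=\nabla\Psi(z_p(\hat\theta))$. Then $\tilde G=G+\mu^\top z_p$ is a multi-point cost of size $2\gamma$. Let $c$ be the direction given by Theorem 3.3 for $\hat\theta$, $\tilde G$ and $I$.

For all sufficiently small $|\eta|$, the vector $\hat\theta+\eta c$ lies in $\mathcal S$ and the subsystems in $I$ remain short. Since $Dz_p(\hat\theta)c=0$, the Hessian of $\Psi$ does not contribute to the second derivative at $\eta=0$. Thus

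$$\frac{d^2}{d\eta^2}P(\hat\theta+\eta c)\Big|_{\eta=0}=c^\top\nabla^2\tilde G(\hat\theta)c-2\kappa\|c\|^2\le(48-50)\frac{C_0\gamma d}{\ell}\|c\|^2<0.$$

This contradicts local minimality. There are therefore at most $d+\ell-1=n+\ell$ short subsystems, and at most $n+\ell+q-1=K$ active ones.

**Step 2: Choice (B)**

Suppose that two subsystems $j\ne k$ are short, and let $c=e_j-e_k$ be the difference of the corresponding unit vectors. By Lemma 3.1, every entry of $\nabla^2G(\hat\theta)$ has modulus at most $C_0\gamma$. The second derivative of $P$ along $c$ is therefore at most $4C_0\gamma-4\kappa<0$, again a contradiction. Hence at most one subsystem is short, and at most $q=K$ are active.

**Step 3: The loss**

Since $0\le\rho(v)\le2\delta v$,

$$E(\hat\theta)\le P(\hat\theta)\le P(\theta)\le E(\theta)+2\kappa T^2/q.$$

With choice (A), both $\ell$ and $q$ are at least $(K-n)/2$. Substituting the value of $\kappa$ in each case gives (4.1). □

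### 4.2 The Optimal Cost

We can now prove our first main result.

**Theorem 4.2.** *Under Assumptions 2.1–2.3, every schedule $\theta$ has a $K$-pruning $\hat\theta$ such that*

$$J(\hat\theta)\le J(\theta)+C\min\Big\{\frac1K,\ \frac n{K^2}\Big\},$$

*where $C$ depends only on $L$ and $T$. In particular, $V_K-V\le C\min\{1/K,\,n/K^2\}$.*

*Proof.* Delete the subsystems that are inactive in $\theta$. This preserves the assumptions. Regard $\Phi$ as a function of $z=(t,x)$, and take $\gamma=2L$.

If $K>2n$, use choice (A) with $\Psi=\Phi$ and $G=0$. In this case $(n+1)/(K-n)^2\le8n/K^2$.

If $K\le2n$, use choice (B) with $G=J$. In this case $1/K\le2\min\{1/K,\,n/K^2\}$.

In both cases $E=J$. The result follows by applying Theorem 4.1 to a global minimizer of $P$ on the compact set $\mathcal S$. □

A global minimizer is not actually needed. By Theorem 4.1, the output of the following procedure satisfies the same bound.

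1. Start from a schedule $\theta$ and delete its inactive subsystems.
2. Choose $q$ and $\kappa$ as in the proof of Theorem 4.2.
3. Find any local minimizer $\hat\theta$ of $P$ with $P(\hat\theta)\le P(\theta)$.

The problem in Step 3 is a time-scaled STO problem with a continuously differentiable objective and no integer variables. We make no claim about the time needed to solve it.

### 4.3 The Final State

Our second main result does not involve a cost function. It shows that one pruning can reproduce the whole final state while following the original trajectory in mean square.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta\in\mathcal S$. For a pruning $\hat\theta$, write $\Delta(t)=x(t|\hat\theta)-x(t|\theta)$. There is a constant $C$, depending only on $L$ and $T$, with the following properties.*

*(a) If $K>n$, then $\theta$ has a $K$-pruning with*

$$\|\Delta(T)\|+\int_0^T\|\Delta(t)\|^2dt\le\frac{Cn}{(K-n)^2}.$$

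*(b) For every $K$, the schedule $\theta$ has a $K$-pruning with*

$$\|\Delta(T)\|^2+\int_0^T\|\Delta(t)\|^2dt\le\frac CK.$$

*Proof.* The proof has three steps.

**Step 1: Preliminaries**

Delete the inactive subsystems. Split each remaining subsystem into consecutive copies of itself, with durations at most $T/K$. Any schedule of the new system gives a schedule of the old system by adding the durations of the copies. This leaves the trajectory unchanged and does not increase the number of active subsystems. We may therefore assume that $0<\theta_k\le T/K$ for all $k$.

Define

$$G_0(\hat\theta)=\sum_{k=1}^p\theta_k\|z_k(\hat\theta)-z_k(\theta)\|^2,\qquad G_1(\hat\theta)=G_0(\hat\theta)+\|z_p(\hat\theta)-z_p(\theta)\|^2.$$

Since $\|z_k(\hat\theta)-z_k(\theta)\|\le2LT$, both are multi-point costs of size $\gamma=(T+1)(4LT+2)$. Both vanish at $\hat\theta=\theta$. Note also that $\|z_p(\hat\theta)-z_p(\theta)\|=\|\Delta(T)\|$.

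Let $\tau_k$ and $\hat\tau_k$ be the switching times of $\theta$ and $\hat\theta$. All trajectories are $L$-Lipschitz. Thus, for $t\in[\tau_{k-1},\tau_k]$,

$$\begin{aligned}\|\Delta(t)\|&\le L|t-\hat\tau_k|+\|x(\hat\tau_k|\hat\theta)-x(\tau_k|\theta)\|+L|\tau_k-t|\\&\le(L+1)\|z_k(\hat\theta)-z_k(\theta)\|+2LT/K.\end{aligned}$$

Squaring and integrating gives

$$\int_0^T\|\Delta(t)\|^2dt\le2(L+1)^2G_0(\hat\theta)+8L^2T^3/K^2. \tag{4.2}$$

**Step 2: Part (a)**

Take $G=G_0$ and

$$\Psi(z)=\big(K^{-4}+\|z-z_p(\theta)\|^2\big)^{1/2}.$$

Then $\|\nabla\Psi\|\le1\le\gamma$ and $E(\theta)=K^{-2}$. Let $\hat\theta$ minimize $P$ with choice (A). By Theorem 4.1, it is a $K$-pruning, and

$$\|\Delta(T)\|+G_0(\hat\theta)\le E(\hat\theta)\le\frac1{K^2}+\frac{200\,C_0\gamma T^2(n+1)}{(K-n)^2}.$$

Part (a) follows from (4.2).

**Step 3: Part (b)**

Take $G=G_1$ and $\Psi=0$, and let $\hat\theta$ minimize $P$ with choice (B). By Theorem 4.1, it is a $K$-pruning, and

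$$\|\Delta(T)\|^2+G_0(\hat\theta)\le4C_0\gamma T^2/K.$$

Part (b) follows from (4.2). □

Theorem 4.3(a) can be read as a non-commutative form of Carathéodory's theorem. For example, let $A_1,\dots,A_p$ be real $n\times n$ matrices of norm at most one, and let $T=\|x^0\|=1$. Then $L=3$ satisfies Assumption 2.2. For every schedule $\theta$ and every $K>n$, some $K$-pruning satisfies

$$\big\|e^{\hat\theta_pA_p}\cdots e^{\hat\theta_1A_1}x^0-e^{\theta_pA_p}\cdots e^{\theta_1A_1}x^0\big\|\le\frac{Cn}{(K-n)^2},$$

with an absolute constant $C$.

## 5 Worst-Case Examples

We now show that the dependence on both $n$ and $K$ is necessary. The quadratic vector fields below are understood to be cut off smoothly outside a large ball, so that Assumption 2.1 holds.

**Theorem 5.1.** *Let $T=1$ and $L=4$.*

*(a) For all $n,K\ge1$, there is a system satisfying Assumptions 2.1–2.3, with $\Phi(x)=x_n$, such that*

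$$V_K-V\ge\frac1{2000}\min\Big\{\frac1K,\ \frac n{K^2}\Big\}.$$

*Every $K$-pruning of an optimal schedule moves the final state by at least this amount.*

*(b) For $K<n$, there are a system satisfying Assumptions 2.1 and 2.2 and a schedule for which every $K$-pruning moves the final state by at least $(1/K-1/n)^{1/2}$.*

*Proof.* In each example, $x^0=0$ and the coordinates not mentioned stay at zero. The second assertion of (a) follows from the first, since $\Phi$ is $1$-Lipschitz.

**Step 1: Part (a) for $n\ge3$**

Let $r=\min\{n-1,K+1\}\ge2$. Put $y=(x_1,\dots,x_r)$ and $u=(1/r,\dots,1/r)\in\mathbb R^r$. Consider the $r$ modes

$$\dot y=e_l,\qquad \dot x_n=\|y-tu\|^2,\qquad l=1,\dots,r,$$

repeated cyclically $N$ times, so that $p=rN$. Along every trajectory, $\|y-tu\|\le1$. The linear map $(t,y)\mapsto y-tu$ has norm at most $\sqrt2$. Hence the assumptions hold with $L=4$.

With equal durations, $y(t)-tu$ has speed at most one and vanishes at all multiples of $1/N$. Thus $V\le N^{-2}$.

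Now take a schedule with at most $K$ active subsystems. Suppose that mode $l$ is used $K_l$ times, for a total time $T_l$. The remaining time consists of at most $K_l+1$ intervals, of total length $1-T_l$. On such an interval, $y_l(t)-t/r$ is affine with slope $-1/r$. If the interval has length $h$, the integral of the square of this function is at least $h^3/(12r^2)$.

Taking all $l$ together, we obtain at most $K+r$ intervals, of total length $r-1$. By convexity of $h^3$,

$$V_K\ge\frac{(r-1)^3}{12r^2(K+r)^2}\ge\frac r{864K^2}\ge\frac{\min\{n,K\}}{1728K^2}.$$

Here we used $r-1\ge r/2$, $K+r\le3K$ and $r\ge\min\{n,K\}/2$. The claim follows by taking $N$ large.

**Step 2: Part (a) for $n\le2$**

Let $p=2K$ and $t_i=(i-\frac12)/p$. In subsystem $i$, let $\dot x_n=(t-t_i)^2$. A subsystem of duration $h$ contributes at least $h^3/12$ to the cost, so $V_K\ge1/(12K^2)$. Equal durations give $V\le1/(48K^2)$. Hence $V_K-V\ge1/(16K^2)\ge n/(32K^2)$.

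**Step 3: Part (b)**

We use the standard extremal example for Maurey's lemma. Let $p=n$, $f^i=e_i$ and $\theta_i=1/n$. For any $K$-pruning $\hat\theta$, the Cauchy–Schwarz inequality gives

$$\|x(1|\hat\theta)-x(1|\theta)\|^2=\|\hat\theta-\theta\|^2=\|\hat\theta\|^2-\frac1n\ge\frac1K-\frac1n.$$

This completes the proof. □

These lower bounds do not use the order of the subsystems. They hold for every schedule made of $K$ arcs of the given modes. In the worst case, therefore, the freedom to reorder and reuse subsystems improves the cost bound by at most a constant factor.

Our smoothness assumption is stronger than the continuous differentiability assumed in [10], and some such strengthening is necessary. If $(t-t_i)^2$ in Step 2 is replaced by $|t-t_i|^{1+\nu}$, where $0<\nu<1$, the first derivatives remain uniformly bounded. The same calculation then bounds $V_K-V$ below by a positive multiple of $K^{-1-\nu}$.

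## 6 Conclusion

We have determined the worst-case price of removing all but $K$ subsystems from an STO problem with twice continuously differentiable data and no state constraints. For given bounds on the data, the optimal cost rises by at most order $\min\{1/K,\,n/K^2\}$, however long the original sequence is, and this order is attained. The worst-case error in the final state has order $K^{-1/2}$ for $K\le(1-\epsilon)n$ and order $n/K^2$ for $K\ge(1+\epsilon)n$. The time-scaling transformation is well suited to this task, because a small separable penalty on the durations forces every local minimizer to use at most $K$ subsystems.

Two questions remain open. Our bounds for the final state do not match in general when $K/n\to1$. We also do not know whether a pruning with the above guarantees can be computed in polynomial time.

## A Proof that $M(\Gamma)$ has few large eigenvalues

We prove (3.3). Write $M=M(\Gamma)$ and $N=N(\Gamma,\sigma)$. A sufficiently small increase in $\sigma$ leaves $N$ unchanged and decreases the right-hand side of (3.3). We may therefore assume that $\sigma$ is not an eigenvalue of $M$.

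Write $\Gamma=B^*B$, where $B$ is an $r\times m$ matrix, and define

$$A(s)=M-\sigma I+\mathrm is\Gamma,\quad s\in[0,1].$$

Let $\mu_1,\dots,\mu_r$ be the eigenvalues of the Hermitian matrix $B(M-\sigma I)^{-1}B^*$. By Sylvester's determinant identity,

$$\det A(s)=\det A(0)\prod_{l=1}^r(1+\mathrm is\mu_l)\ne0. \tag{A.1}$$

Since $\operatorname{Im}(u^*A(s)u)=s\,u^*\Gamma u\ge0$, the eigenvalues of $A(s)$ lie in the closed upper half-plane. By (A.1), none of them is zero. Their arguments can thus be taken in $[0,\pi]$, and the sum $\Theta(s)$ of these arguments is continuous in $s$.

Both $\Theta(s)-\Theta(0)$ and $\sum_l\arctan(s\mu_l)$ are continuous arguments of $\det A(s)/\det A(0)$ that vanish at $s=0$. They therefore coincide, and

$$\Theta(1)-\Theta(0)\le r\pi/2. \tag{A.2}$$

The Hermitian matrix $A(0)$ has $m-N$ negative eigenvalues, so

$$\Theta(0)=\pi(m-N).$$

By the definition of $M$, the matrix $A(1)$ is lower triangular, with diagonal entries $-\sigma+\mathrm i\Gamma_{jj}$. Since $0\le\Gamma_{jj}\le2$,

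$$\Theta(1)\ge m\big(\pi-\arctan(2/\sigma)\big).$$

Substituting into (A.2) gives $\pi N-m\arctan(2/\sigma)\le r\pi/2$, which is (3.3). □
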